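# The Price of Annealing: Sharp Anytime Last-Iterate Rates for Regularized Mirror Descent in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum matrix games with bandit feedback, Regularized EXP3 reaches an exploitability gap of $\mathcal O(T^{-1/4})$ when its regularization is tuned to the horizon $T$ (Fiegel et al., 2025). It was left open whether a decreasing regularization gives this rate at every round. We show that it does not. Over all deterministic schedules of the learning rate and the regularization, monotone or not, the best anytime $L^2$ exponent is exactly $1/5$, and the natural schedule is no faster than $t^{-1/8}$. More generally, for the Tsallis regularizer of index $q\in[0,1]$, the best exponent is $(2-q)/(8-3q)$. Our upper and lower bounds match up to constants for $q<1$ and up to a logarithmic factor for $q=1$. Among all indices $q\le1$, only the log-barrier retains the rate $t^{-1/4}$.

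## 1 Introduction

Regularization is a standard way to make the policies played in a zero-sum game converge. It damps the cycles of mirror descent, but it also displaces the equilibrium, so it has to vanish with the target accuracy.

Fiegel et al. (2025) follow this approach under *bandit feedback*. Their Regularized EXP3 uses an entropic regularization of strength $\tau\asymp T^{-1/4}$ and has a gap of order $T^{-1/4}$ at a known horizon $T$. For a guarantee at every round, they interleave several copies of the algorithm, synchronized by a shared seed. They also mention the simpler option of *annealing* a single copy, with $\tau_t\asymp t^{-1/4}$, and report that they could not prove its convergence near the boundary of the simplex.

Fiegel et al. (2026) then made annealing work by replacing the entropy with the log-barrier, and asked whether this replacement is necessary. The difficulty could lie in the analysis, in the schedule, or in the regularizer itself. We therefore ask: *for a given regularizer, what is the best anytime last-iterate rate that any schedule can achieve?*

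## 2 Contributions

We consider the Tsallis family, which joins the log-barrier ($q=0$) to the Shannon entropy ($q=1$). For $q\in[0,1]$, let
$$\gamma=\frac q{2-q},\qquad \rho=\frac1{4+\gamma}=\frac{2-q}{8-3q}.$$

- We prove that no schedule has an exponent larger than $\rho$, already on $2\times2$ games. For Regularized EXP3, not knowing the horizon thus has a polynomial cost: the exponent falls from $1/4$ to $1/5$.
- We show that the suggested schedule $\tau_t\asymp t^{-1/4}$ is no faster than $t^{-1/8}$.
- We attain $\mathcal O(t^{-\rho})$ in every matrix game, without clipping, biased estimates or a shared seed. For the annealed entropy, the best previous exponent we know of is $1/6$.
- We show that the indices $q<0$ also miss the exponent $1/4$. This answers the question of Fiegel et al. (2026) within the Tsallis family.

| Result | Regularizer | Anytime | Convergence | Rate |
|---|---|---|---|---|
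| Cai et al. (2023) | Shannon, clipped | yes | expectation | $\tilde{\mathcal O}(t^{-1/6})$ |
| Fiegel et al. (2025), Algorithm 2 | Shannon | no | $L^2$ | $\mathcal O(T^{-1/4})$ |
| Fiegel et al. (2026) | log-barrier | yes | high probability | $\tilde{\mathcal O}(t^{-1/4})$ |
| **Theorem 6.2** | $q\in[0,1]$ | yes | $L^2$ | $\mathcal O(t^{-\rho})$ |
| **Theorem 5.1**, every schedule | $q\in[0,1)$ | yes | $L^2$ | not $o(t^{-\rho})$ |
| **Theorem 5.1**, every schedule | Shannon | yes | $L^2$ | not $o(t^{-1/5}\log^{-2/5}t)$ |

*Table 1: Worst-case last-iterate rates of regularized mirror descent under bandit feedback.*

## 3 Related works

**Bandit feedback.** Besides the results of Table 1, Cai et al. (2025) obtain $\tilde{\mathcal O}(t^{-1/5})$ through a reduction that plays averaged policies. When the opponent's actions are observed, $\tilde{\mathcal O}(t^{-1/2})$ is attainable (Hait et al., 2026; Zhang, 2026a). These methods lie outside the class studied here.

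The $t^{-1/4}$ lower bound of Fiegel et al. (2025) covers all algorithms in which neither player uses the max-player's sampled action. Ours concerns mirror descent only, but each player uses its own action.

**Boundary effects.** Azizian et al. (2021) relate local convergence rates to the behavior of the regularizer at the boundary. The closest work to our lower bound is Cai et al. (2024). They show that optimistic FTRL, with exact gradients and a constant step size, overshoots an equilibrium located near the boundary. Our hard game is a variant of theirs, and the idea of an overshoot is due to them. Their algorithms never discount the past. Ours may discount it at any speed, so we must determine how much forgetting the noise allows and how much the boundary requires.

**Proof techniques.** One step of our lower bound uses the energy of Mertikopoulos et al. (2018) and Bailey and Piliouras (2018). Our upper bound builds on the two-step analysis of Fiegel et al. (2025) and the dual residual of Fiegel et al. (2026). It compares the iterates with a noiseless reference path, as Zhang (2026b) does for the log-barrier. The new ingredient there is an interpolation between two bounds on the residual, which gives the exact exponent.

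## 4 Setting

**Zero-sum matrix game.** The min- and max-player have $A$ and $B$ actions, and $N=A+B$. At round $t$ they choose a profile $w_t=(\mu_t,\nu_t)\in\mathcal W=\Delta_A\times\Delta_B$ and independently draw $a_t\sim\mu_t$ and $b_t\sim\nu_t$. Each sees its own action and a loss $\ell_t\in[0,1]$ of conditional mean $L(a_t,b_t)$. The exploitability gap
$$EG(\mu,\nu)=\max_bL(\mu,b)-\min_aL(a,\nu)$$
is $1$-Lipschitz for the $1$-norm. We write $\mathbb E_t$ for the expectation given the history before round $t$, and $\|X\|_2=\mathbb E[X^2]^{1/2}$.

**Loss estimation.** Let $F(w)=(L(\cdot,\nu),\,1-L(\mu,\cdot))\in[0,1]^N$. Its linear part $J$ is skew-symmetric. The importance-sampling estimate
$$\hat F_t=\Big(\frac{\ell_t}{\mu_t(a_t)}\mathbb 1_{a_t},\ \frac{1-\ell_t}{\nu_t(b_t)}\mathbb 1_{b_t}\Big)$$
satisfies $\mathbb E_t\hat F_t=F(w_t)$.

**Regularizers.** For $q\le1$, let $h(w)=\sum_i\psi(w_i)$ with $\psi'(x)=\int_1^xs^{q-2}ds$, and let $D$ be its Bregman divergence. Define
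$$h^\star(\theta)=\max_{w\in\mathcal W}\ \langle\theta,w\rangle-h(w),$$
with maximizer $Q(\theta)$. The map $Q$ is smooth and has positive coordinates. The vector $\nabla h(Q(\theta))-\theta$ is constant on each player's block of coordinates.

**Schedules.** A *schedule* is any pair of deterministic sequences $\eta_t>0$ and $\kappa_t\in[0,1]$. Both players follow it through the uncoupled updates
$$\theta_1=0,\qquad w_t=Q(\theta_t),\qquad\theta_{t+1}=\kappa_t\,(\theta_t-\eta_t\hat F_t).\tag{1}$$
This form includes:

- Regularized EXP3 with a varying regularization, for $q=1$ and $\kappa_t=1-\eta_{t+1}\tau_{t+1}$;
- the one-step update $\theta_{t+1}=(1-\eta_t\tau_t)\theta_t-\eta_t\hat F_t$ of Fiegel et al. (2026) with $\eta_t\tau_t<1$, after rescaling the learning rate;
- FTRL with decreasing learning rates, for $\kappa_t=\eta_{t+1}/\eta_t$;
- restarts, for $\kappa_t=0$.

**Anytime rate.** Given $q$ and a schedule, $R_t$ denotes the supremum of $\|EG(w_t)\|_2$ over all $2\times2$ games with Bernoulli losses.

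## 5 Lower bound

The main hard games have Bernoulli losses with means
$$M^\delta=\begin{bmatrix}1/3+\delta&5/6\\1/2+\delta&1/2\end{bmatrix},\qquad\delta\in(0,1/4].$$
With $x=\mu(1)$ and $y=\nu(1)$, the equilibrium is $x=2\delta$, $y=2/3$.

We first explain the exponent heuristically. A gap of $\epsilon$ requires $\tau\lesssim\epsilon$ because of the bias, and $\eta/\tau\lesssim\epsilon^2$ because of the noise. The algorithm therefore remembers the last $1/(\eta\tau)\gtrsim\epsilon^{-4}$ rounds. These two constraints explain the fixed-horizon rate.

Annealing adds a third one. In $M^\delta$, the first row initially looks bad and is rarely played. Against the second row, the max-player slightly prefers the first column. As $\tau$ decreases to the order of $\delta$, this preference moves $y$ upward at a speed of order $1/t$. Only the first row can stop $y$ at $2/3$.

When $y$ is at distance $\sigma$ below $2/3$, that row has probability $x\approx(\tau/\sigma)^{1/(1-q)}$, which pulls $y$ back by about $x/\tau$. The pull matters only once $x/\tau\approx\sigma$, that is, once $\sigma\approx\tau^\gamma$. The remaining distance is covered in $t\tau^\gamma$ rounds. If this is shorter than the memory, the min-player reacts too late and $y$ overshoots. Hence $t\gtrsim\epsilon^{-4-\gamma}$.

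Appendix A proves this for arbitrary schedules.

**Theorem 5.1.** *For every schedule:*

1. *if $q\in[0,1)$, then $\limsup_t\,t^{\rho}R_t>0$;*
2. *if $q=1$, then $\limsup_t\,t^{1/5}(\log t)^{2/5}R_t>0$;*
3. *if $q<0$, then $\limsup_t\,t^{1/(4-2q)}R_t>0$.*

**Remark 5.2.** As in the lower bound of Fiegel et al. (2025), the hard game depends on the round. The theorem concerns guarantees that are uniform over games, and does not exclude faster rates with game-dependent constants.

**The natural schedule.** Aiming for $t^{-1/4}$ produces an overshoot much larger than $t^{-1/5}$.

**Corollary 5.3.** *For any $\tau>0$, Regularized EXP3 with $\tau_t=\tau t^{-1/4}$ and $\eta_t=2/(\tau_t(t+1))$ satisfies $\limsup_t t^{1/8}R_t>0$.*

## 6 A matching schedule

For $q\in[0,1]$ and a constant $\Lambda\ge4$, we saturate the three constraints with
$$\tau_t=(t+\Lambda^2)^{-\rho},\qquad\eta_t=\Lambda\tau_t^3,\qquad\kappa_t=1-\eta_{t+1}\tau_{t+1}.\tag{2}$$

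**Reference path.** The heuristic suggests a lag of order $\tau_t^\gamma$ behind the regularized equilibrium. For $q<1$, this is larger than the gap we want to prove. We therefore compare the iterates with a noiseless continuous-time path that has the same lag.

**Lemma 6.1.** *Let $\Lambda$ be large enough, depending only on $q$ and $N$. In every game, the equation*
$$\dot\phi_t=-\eta_t\big(F(u_t)+\tau_t\phi_t\big),\qquad u_t=Q(\phi_t),$$
*has a solution on $[1,\infty)$ such that, for all $t$ and $i$,*
$$\|\phi_t\|_\infty\le1/\tau_t,\qquad|\dot u_{t,i}|\le\tfrac14\eta_t\tau_t\,u_{t,i},\qquad EG(u_t)\le(2N+4)\tau_t.$$

Each probability along this path changes, in relative terms, more slowly than the algorithm forgets. This lets the iterates contract toward it even though $\hat F_t$ has unbounded variance.

**Theorem 6.2.** *Let $q\in[0,1]$. There are $\Lambda$ and $C$, depending only on $q$ and $N$, such that schedule (2) guarantees, in every game and for every $t\ge1$,*
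$$\|EG(w_t)\|_2\le C\,t^{-\frac{2-q}{8-3q}}.$$

Both results are proved in Appendix B. The optimal exponent is thus $1/5$ for the Shannon entropy, $3/13$ for the $1/2$-Tsallis entropy, and $1/4$ for the log-barrier.

## 7 Conclusion

The difficulty of annealing Regularized EXP3 comes from the algorithm itself. Noise forces a long memory, while a rarely played action must return quickly when it becomes useful. This conflict lowers the exponent for every $q\in(0,1]$, and the loss disappears at the log-barrier.

Three questions remain.

**Other updates:** Our lower bound covers (1) with a common deterministic schedule. Does it extend to clipped policies, implicit exploration, or data-dependent schedules?

**Finer rates:** What is the exact logarithmic factor at $q=1$, and what is the optimal dependence on $A$ and $B$?

**Stronger convergence:** Is the exponent $\rho$ attainable with high probability for $q>0$?

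## Impact statement

This work is theoretical, and we foresee no direct societal consequences.

## A Lower bound

In this appendix, $c$ and $C$ are positive constants that may change between lines. They may depend on $q$, the schedule, and the sequence $(\epsilon_t)$ below. They never depend on the round, on $\delta$, or on the parameters $T$ and $\alpha$ of Section A.4.

### A.1 Notations and two standard estimates

**Stability.** Let $w=Q(\theta)$ and let $g$ have nonnegative coordinates. Then
$$h^\star(\theta-g)-h^\star(\theta)+\langle g,w\rangle=\max_{w'\in\mathcal W}\big[\langle g,w-w'\rangle-D(w',w)\big]\le\tfrac12\sum_iw_i^{2-q}g_i^2.$$
Indeed, a coordinate with $w_i'\ge w_i$ contributes at most $0$, and $\psi''\ge w_i^{q-2}$ on $(0,w_i]$. Since $\mathbb E_t\hat F_{t,i}^2\le1/w_{t,i}$,
$$\mathbb E_t\,h^\star(\theta_t-\eta_t\hat F_t)\le h^\star(\theta_t)-\eta_t\langle F(w_t),w_t\rangle+N\eta_t^2/2.\tag{3}$$
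The same inequality holds for each player separately.

**Two actions.** Let $f:\mathbb R\to(0,1)$ be the inverse of $x\mapsto\psi'(x)-\psi'(1-x)$. We have $f(-u)=1-f(u)$ and $f'=1/(f^{q-2}+(1-f)^{q-2})\in(0,1]$. In particular, $f$ is convex on $\mathbb R_-$ and concave on $\mathbb R_+$. Set $Y^\star=f^{-1}(2/3)>0$.

Let $X_t$ and $Y_t$ be, for each player, the first coordinate of its block of $\theta_t$ minus the second. Then $x_t=\mu_t(1)=f(X_t)$ and $y_t=\nu_t(1)=f(Y_t)$. The update (1) becomes
$$X_t'=X_t+\eta_t\xi_t,\quad Y_t'=Y_t+\eta_t\zeta_t,\quad(X_{t+1},Y_{t+1})=\kappa_t(X_t',Y_t'),$$
where
$$\xi_t=\ell_t\Big(\frac{\mathbb 1\{a_t=2\}}{1-x_t}-\frac{\mathbb 1\{a_t=1\}}{x_t}\Big),\qquad\zeta_t=(1-\ell_t)\Big(\frac{\mathbb 1\{b_t=2\}}{1-y_t}-\frac{\mathbb 1\{b_t=1\}}{y_t}\Big).$$

The value of $M^\delta$ is $1/2+2\delta/3$. In this game, direct computation gives
$$\mathbb E_t\xi_t=\tfrac12(y_t-\tfrac23),\qquad\mathbb E_t\zeta_t=\delta-\tfrac{x_t}2,\qquad EG\ge\max\big\{\tfrac14(y-\tfrac23),\ \delta(\tfrac23-y),\ \tfrac13|\delta-\tfrac x2|\big\}.\tag{4}$$

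**Taylor estimate.** Large steps always point away from the origin: $\zeta_t\ge-2$ if $Y_t\ge0$, and $\zeta_t\le2$ if $Y_t\le0$. The same holds for $\xi_t$ and $X_t$. Hence, if $\eta_t\le1$ and $\chi$ is smooth and constant outside a compact set,
$$\big|\mathbb E_t\chi(Y_t')-\chi(Y_t)-\eta_t\chi'(Y_t)\,\mathbb E_t\zeta_t\big|\le C\eta_t^2.\tag{5}$$
Indeed, far from the origin the step does not change $\chi$, and elsewhere the step is $\mathcal O(\eta_t)$. The same argument applies to functions of $(X_t,Y_t)$.

**Weights.** For $s\le t$, let $W_{s,t}=\prod_{r=s}^{t-1}\kappa_r$. Define
$$\lambda_t=\log(1/\kappa_t),\qquad\beta_t=\sum_{s<t}W_{s,t}\eta_s,\qquad v_t=\sum_{s<t}W_{s,t}^2\eta_s^2.$$
Thus $\beta_{t+1}=\kappa_t(\beta_t+\eta_t)$ and $v_{t+1}=\kappa_t^2(v_t+\eta_t^2)$. Cauchy–Schwarz gives $\beta_t^2\le tv_t$.

### A.2 Constraints imposed by a rate

**Lemma A.1.** *Let $q\le1$. Suppose that $R_t\le\epsilon_t$, where $(\epsilon_t)$ is positive, nonincreasing and tends to $0$. Then, for all large $s\le t$,*
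$$\eta_t+\lambda_t\le C\epsilon_t,\tag{C0}$$
$$\beta_t\ge c/\epsilon_t,\tag{C1}$$
$$v_t\le C\epsilon_t^2,\tag{C2}$$
$$\sum_{r=s}^{t-1}\lambda_r\le C\epsilon_s+C\sum_{r=s}^{t-1}\epsilon_r\eta_r.\tag{C3}$$

*Proof.* **(C0).** In $M^{1/4}$, (4) gives $EG\ge|y-2/3|/4$. By Chebyshev's inequality, for large $t$, both $Y_t$ and $Y_{t+1}$ are within $C\epsilon_t$ of $Y^\star$ with probability at least $0.99$. This event meets both $\{\ell_t=1\}$ and $\{\ell_t=0\}$, which each have probability at least $1/6$.

On the first, $Y_{t+1}=\kappa_tY_t$, so $1-\kappa_t\le C\epsilon_t$. On the second, $|\zeta_t|\ge1$, so $\kappa_t\eta_t\le|Y_{t+1}-\kappa_tY_t|\le C\epsilon_t$. As the schedule is deterministic, (C0) follows.

**(C1).** Take the game in which the first row has loss $0$ and the second has mean loss $\delta\in(0,1]$, in both columns. Then $X_t\ge0$, $\mathbb EX_t=\delta\beta_t$ and $EG(w_t)=\delta f(-X_t)$. Jensen's inequality gives
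$$\epsilon_t\ge\delta f(-\delta\beta_t).\tag{6}$$
Choose $\delta=\min(1,1/\beta_t)$ and use $\epsilon_t\to0$.

**(C2).** Take the game with means $2/3$ on the diagonal and $1/3$ off it. Here
$$\mathbb E_t(\xi_t,\zeta_t)=\tfrac23\big(\tfrac12-y_t,\ x_t-\tfrac12\big),\qquad EG=\tfrac13\big(|x-\tfrac12|+|y-\tfrac12|\big).$$
Let $\Phi(X,Y)=\int_0^X(f-\frac12)+\int_0^Y(f-\frac12)$. This function is coercive, it is strongly convex on its sublevel sets, and its gradient is orthogonal to the mean step. The concavity of $f$ on $\mathbb R_+$ gives $\Phi(\kappa X,\kappa Y)\ge\kappa^2\Phi(X,Y)$ for $\kappa\in[0,1]$.

Let $\Gamma$ be smooth and concave, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Then $U=\Gamma\circ\Phi$ satisfies $U(\kappa X,\kappa Y)\ge\kappa^2U(X,Y)$ and $U\le C\,EG^2$.

Consider the increment $\mathbb E_tU(X_t',Y_t')-U(X_t,Y_t)$ for large $t$. By (5), it is always at least $-C\eta_t^2$. If $\Phi(X_t,Y_t)\le1/2$, the step stays in $\{\Phi\le1\}$. As $\xi_t^2+\zeta_t^2\ge1$, the increment is then at least $c\eta_t^2$. This case has probability at least $1-C\epsilon_t^2$.

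Therefore $m_t=\mathbb EU(X_t,Y_t)$ eventually satisfies $m_{t+1}\ge\kappa_t^2(m_t+c\eta_t^2)>0$. Comparing with the recursion for $v_t$ gives $v_t\le Cm_t\le C\epsilon_t^2$.

**(C3).** Return to $M^{1/4}$. Let $\chi$ be smooth and compactly supported, with $\chi(u)=\log(u/Y^\star)$ on $[Y^\star/2,2Y^\star]$, and now set $m_t=\mathbb E\chi(Y_t)$. Since $|\chi|\le C|f-2/3|$, we have $|m_t|\le C\epsilon_t$. By (4), (5) and (C0),
$$\mathbb E\chi(Y_t')\le m_t+C\epsilon_t\eta_t.$$
On the other hand, $Y_t'=e^{\lambda_t}Y_{t+1}$. The difference $\chi(Y_t')-\chi(Y_{t+1})$ is always at least $-C\lambda_t$, because $u\chi'(u)$ is bounded. For large $t$, it equals $\lambda_t$ when $|Y_{t+1}-Y^\star|\le Y^\star/2$, an event whose probability tends to $1$. Hence
$$\lambda_t/2\le m_t-m_{t+1}+C\epsilon_t\eta_t.$$
Summing proves (C3). ∎

### A.3 Consequences for the schedule

**Lemma A.2.** *Suppose that (C0)–(C3) hold for a positive nonincreasing sequence with $\epsilon_t\le t^{-1/5}$ eventually. Then the following hold at all large times.*

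1. *$t\epsilon_t^4\ge c$, and $W_{s,t}^2\le Cs\epsilon_s^2\epsilon_t^2$ for $s\le t$.*
2. *For any interval $I\subset[S,2^{15}S]$, the sum $H=\sum_{r\in I}\eta_r$ satisfies*
$$\sum_{r\in I}\eta_r^2\le C\epsilon_S^2(1+\epsilon_SH),\qquad H\le CS\epsilon_S^3.$$
*In particular, $\sum_t\eta_t^2<\infty$.*
3. *There are numbers $0\le\tilde\lambda_t\le C\epsilon_t\eta_t$, defined from some time $T_0$ on, such that $\sum_t(\lambda_t-\tilde\lambda_t)$ and $\sum_t(\lambda_t-\tilde\lambda_t)\log t$ converge, and*
$$\sum_{r=T_0}^{s-1}W_{r,t}^2\,\tilde\lambda_r\le CW_{s,t}^2\qquad\text{for }s\le t.$$

The third item spreads out bursts of forgetting. It allows us to treat non-monotone schedules.

*Proof.* **Item 1.** Combine (C1) and (C2) with $\beta_t^2\le tv_t$ and $W_{s,t}^2\le v_t/v_s\le sv_t/\beta_s^2$.

**Item 2.** For $r\in I$,
$$\eta_r^2=e^{2\lambda_r}v_{r+1}-v_r\le v_{r+1}-v_r+C\lambda_r\epsilon_S^2.$$
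Summing and using (C3) gives the first bound. Cauchy–Schwarz then gives $H^2\le CS\epsilon_S^2(1+\epsilon_SH)$. Thus $H\le C(\sqrt S\epsilon_S+S\epsilon_S^3)\le CS\epsilon_S^3$ by item 1. Finally, the block $[S,2S)$ contributes at most $CS\epsilon_S^6\le CS^{-1/5}$ to $\sum_t\eta_t^2$.

**Item 3.** Let $C_0$ be the constant in (C3). For a large $T_0$, define a backlog by $P_{T_0}=0$ and
$$\tilde\lambda_t=\min(P_t+\lambda_t,\ 2C_0\epsilon_t\eta_t),\qquad P_{t+1}=P_t+\lambda_t-\tilde\lambda_t\ge0.$$
Fix $t$, and let $s\le t$ be the last time with $P_s=0$. Then $\tilde\lambda_r=2C_0\epsilon_r\eta_r$ on $[s,t)$, so (C3) gives
$$0\le P_t\le C_0\epsilon_s-C_0\sum_{r=s}^{t-1}\epsilon_r\eta_r.$$
It follows that $c/\epsilon_t\le\beta_t\le\beta_s+\epsilon_s/\epsilon_t$. With $T_0$ chosen so that $\epsilon_{T_0}\le c/2$, we get $\beta_s\ge c/(2\epsilon_t)$. Since $\beta_s\le Cs$, this forces $s\ge ct^{1/5}$. Hence $P_t\le C_0\epsilon_s\le Ct^{-1/25}$, and both series converge by summation by parts.

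For the last bound, let $\tilde W_{r,s}=\exp(-\sum_{j=r}^{s-1}\tilde\lambda_j)$. As $P$ is bounded, $W_{r,s}\le C\tilde W_{r,s}$. Now use $W_{r,t}=W_{r,s}W_{s,t}$ and telescope $2\tilde\lambda_r\tilde W_{r,s}^2\le\tilde W_{r+1,s}^2-\tilde W_{r,s}^2$. ∎

### A.4 The overshoot

Let $K_t=1$ if $q<1$, and $K_t=\log t$ if $q=1$.

**Lemma A.3.** *Let $q\in(0,1]$ and suppose that $R_t\to0$. Suppose also that (C0)–(C3) hold for a positive nonincreasing sequence with $K_t^2\,t\,\epsilon_t^{4+\gamma}\to0$. Then, for infinitely many $T$, there are $\delta\in(0,1/4]$ and $t\in[T,2^{15}T]$ such that, in $M^\delta$,*
$$\mathbb P\big(EG(w_t)\ge c\,(T\epsilon_T^3)^{-q/2}\big)\ge1/2.$$

*Proof.* Eventually $\epsilon_t\le t^{-\rho}\le t^{-1/5}$, so Lemma A.2 applies. Let $\alpha>0$ be a small constant, fixed at the end, and set
$$\Delta=\big(\alpha/(T\epsilon_T^3)\big)^{q/2}.$$
By Lemma A.2(1), $\Delta\to0$ as $T\to\infty$. Since $2/q=1+1/\gamma$, the assumption on $\epsilon_T$ gives
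$$K_T\epsilon_T=o(\Delta^{1/\gamma}),\qquad\text{and so}\qquad\epsilon_T\le\epsilon_T^\gamma=o(\Delta).\tag{7}$$

**Choice of the game.** Let $\bar\beta_t=\max_{s\le t}\beta_s$. Since $\bar\beta_t\ge ct^{1/5}$, there are infinitely many $T$ with $\bar\beta_{2^{15}T}\ge4\bar\beta_T$. Take such a $T$, large.

The interval $[2\bar\beta_T,4\bar\beta_T]$ contains at least $c/\Delta$ disjoint intervals of the form $[(1-\Delta)\beta^\star,(1+\Delta)\beta^\star]$. For each, let $t_0\le t_1$ be the first times at which $\beta_t$ is at least its left and its right endpoint. These times lie in $(T,2^{15}T]$, and the windows $[t_0,t_1)$ are disjoint. By Lemma A.2(2), one of them satisfies
$$H:=\sum_{s=t_0}^{t_1-1}\eta_s\le C\Delta\,T\epsilon_T^3=C\alpha\,\Delta^{-1/\gamma}.\tag{8}$$
Fix this window and let $\delta=Y^\star/\beta^\star$, which is at most $1/4$ for large $T$. Define
$$Z_s=Y_s-\delta\beta_s,\qquad\sigma_s=\tfrac23-f(\delta\beta_s).$$
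Then $Z_{s+1}=\kappa_sZ_s'$, where $Z_s'=Z_s+\eta_s(\zeta_s-\delta)$ and $\mathbb E_s[\zeta_s-\delta]=-x_s/2$. Moreover,
$$\sigma_s\ge c\ \ (s\le T),\qquad\sigma_s\ge c\Delta\ \ (s<t_0),\qquad\sigma_s\ge-C\Delta\ \ (s<t_1).\tag{9}$$
We will show that $|Z_{t_1}|\le\Delta Y^\star/2$ with probability at least $1/2$. On this event, $Y_{t_1}\ge(1+\Delta/2)Y^\star$, and (4) gives $EG(w_{t_1})\ge c\Delta$, as required.

**Potential of the min-player.** Let $\mathrm{Ent}(x)=\psi(0)+\psi(1)-\psi(x)-\psi(1-x)$. As $q>0$, this function is continuous and concave on $[0,1]$, and it vanishes at $0$. Set
$$\Psi(X)=\max_{x\in[0,1]}\big[xX+\mathrm{Ent}(x)\big]=\int_{-\infty}^Xf.$$
For $q=1$, $\Psi(X)=\log(1+e^X)$. For $q<1$ and $X\le0$, we have $f(X)\asymp(1+|X|)^{-1/(1-q)}$ and $\Psi(X)\asymp(1+|X|)^{-q/(1-q)}$. In both cases, $\Psi\asymp f^q$ on $\mathbb R_-$.

For large $s$ and all $X$, we also have $-Xf(X)\le k_s\Psi(X)+s^{-3}$. Here $k_s$ is a constant if $q<1$, and $k_s=4\log s$ if $q=1$. In the latter case, use $f\le\Psi$ for $X\ge-k_s$ and $|X|e^X\le k_se^{-k_s}$ otherwise. Grönwall's lemma applied to $u\mapsto\Psi(e^{-u}X)$ on $[0,\lambda_s]\subset[0,1]$ yields
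$$\Psi(\kappa_sX)\le e^{k_s\lambda_s}\big(\Psi(X)+s^{-3}\big).\tag{10}$$

**Potential of the max-player.** Let $c_0=\frac12\min_{[-1,2Y^\star]}f'$. Define a convex function by $\Omega(0)=0$ and
$$\Omega'(z)=2\min(z,1)\ \ (z\ge0),\qquad\Omega'(z)=-c_0\min(|z|,1)\ \ (z\le0).$$
For $\omega\in[1/2,2]$, $u\in[0,2Y^\star]$ and $z\in\mathbb R$, this choice ensures
$$\omega\big(f(u+z)-f(u)\big)\le\Omega'(z).\tag{11}$$

Let $s<t_1$ be large, so that $\delta\beta_s\le2Y^\star$ and $\eta_s\le1$. If $|Z_s|\ge2Y^\star+4$, then $Y_s$ has the sign of $Z_s$, and the step stays in a half-line on which $\Omega$ is affine. Otherwise $\zeta_s$ is bounded. As $\Omega'$ is Lipschitz, in both cases
$$\mathbb E_s\Omega(Z_s')\le\Omega(Z_s)-\tfrac12\eta_sx_s\Omega'(Z_s)+C\eta_s^2.$$
Inequality (3) for the min-player reads
$$\mathbb E_s\Psi(X_s')\le\Psi(X_s)+\tfrac12\eta_sx_s(y_s-\tfrac23)+C\eta_s^2.$$
Since $y_s-\frac23=f(\delta\beta_s+Z_s)-f(\delta\beta_s)-\sigma_s$, (11) gives, for every $\omega\in[1/2,2]$,
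$$\mathbb E_s\big[\omega\Psi(X_s')+\Omega(Z_s')\big]\le\omega\Psi(X_s)+\Omega(Z_s)-\tfrac\omega2\eta_s\sigma_sx_s+C\eta_s^2.\tag{12}$$

**Burn-in.** Let $m_s=\mathbb E[\Psi(X_s)+\Omega(Z_s)]$. The definition of $\Psi$ gives $\Psi(\kappa X)\le\kappa\Psi(X)+(1-\kappa)\mathrm{Ent}(f(\kappa X))$, and convexity gives $\Omega(\kappa Z)\le\kappa\Omega(Z)$. By (9) and (12), for large $s<T$,
$$m_{s+1}\le\kappa_s(m_s+C\eta_s^2)+(1-\kappa_s)\,\mathrm{Ent}(\mathbb Ex_{s+1}).$$
By (4) and (C1), $\mathbb Ex_{s+1}\le2\delta+6R_{s+1}\le C\epsilon_{s+1}+6R_{s+1}$. This bound tends to $0$ and does not depend on $T$.

At any fixed time, $m_s$ is bounded independently of $\delta$, since there are finitely many possible histories. Unroll the recursion from such a time, using $\sum_r\eta_r^2<\infty$, $\sum_{r<s}W_{r+1,s}(1-\kappa_r)\le1$, and $W_{r,s}\to0$ for each fixed $r$. We obtain
$$m_s\to0\quad\text{as }s\to\infty,\text{ uniformly in }T\ge s.\tag{13}$$

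**A contracting energy.** Define
$$\omega_s=\exp\Big(\sum_{r\ge s}(k_r+2)(\lambda_r-\tilde\lambda_r)\Big),\qquad\omega_s'=\omega_se^{(k_s+2)\tilde\lambda_s},\qquad\mathcal E_s=\omega_s\Psi(X_s)+\Omega(Z_s).$$
By Lemma A.2(3), both multipliers tend to $1$. They satisfy $\omega_{s+1}e^{k_s\lambda_s}=\kappa_s^2\omega_s'$ and $\omega_s'-\omega_s\le CK_s\tilde\lambda_s$.

Choose $c_1>0$ such that, for large $s$, $\mathcal E_s\le c_1$ implies $X_s\le0$ and $|Z_s|\le1/2$. On this event, and for large $s<t_1$, we have $|Z_s'|\le1$, so $\Omega(\kappa_sZ_s')=\kappa_s^2\Omega(Z_s')$. Applying (10), then (12) with $\omega=\omega_s'$, gives on $\{\mathcal E_s\le c_1\}$
$$\mathbb E_s\mathcal E_{s+1}\le\kappa_s^2\Big(\mathcal E_s+CK_s\tilde\lambda_sx_s^q-\tfrac12\omega_s'\eta_s\sigma_sx_s+C\eta_s^2+2s^{-3}\Big).\tag{14}$$

We will use the following form of Ville's inequality. Suppose that a nonnegative process has conditional drift at most $d_s$ whenever it is at most $z$, where $d_s\ge0$ is deterministic. Then it exceeds $z$ on a given time interval with probability at most $(\text{initial mean}+\sum_s d_s)/z$.

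**Before the window.** For $s<t_0$, we have $\sigma_s>0$ and $\eta_s\ge c\tilde\lambda_s/\epsilon_s$. The two terms of (14) involving $x_s$ therefore sum to at most
$$\tilde\lambda_s\big(CK_sx_s^q-c\,x_s\sigma_s/\epsilon_s\big).$$

- If $q=1$, this is nonpositive for large $s$ and $T$, by (7) and (9). Set $g_s=0$.
- If $q<1$, maximizing over $x_s$ bounds it by $C\tilde\lambda_s(\epsilon_s/\sigma_s)^p$, where $p=\frac q{1-q}=\frac{2\gamma}{1-\gamma}$. Set $g_s=\epsilon_s^p$ for $s<T$, and $g_s=\epsilon_T^{2\gamma}$ for $T\le s<t_0$. By (7) and (9), $(\epsilon_s/\sigma_s)^p\le Cg_s$.

In both cases, on $\{\mathcal E_s\le c_1\}$,
$$\mathbb E_s\mathcal E_{s+1}\le\kappa_s^2(\mathcal E_s+d_s),\qquad d_s=C(\tilde\lambda_sg_s+\eta_s^2+s^{-3}).\tag{15}$$

By Lemma A.2, $\tilde\lambda_s$ sums to at most $CS\epsilon_S^4$ over $[S,2^{15}S]$. For $q<1$, the times $s<T$ in $[S,2S)$ thus contribute at most $CS^{1-\rho(4+p)}$ to $\sum\tilde\lambda_sg_s$. This exponent is negative because $p>\gamma$. The times in $[T,t_0)$ contribute at most $CT\epsilon_T^{4+2\gamma}=o(1)$. Together with (13), this lets us fix a large time $T_1$ such that, for all large $T$,
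$$\mathbb E\mathcal E_{T_1}+\sum_{s=T_1}^{t_0-1}d_s\le c_1/8.$$
Let $\mathcal G_s$ be the event that $\mathcal E_r\le c_1$ for all $r\in[T_1,s]$. Ville's inequality gives $\mathbb P(\mathcal G_{t_0})\ge7/8$. Since $\mathcal G_{s+1}\subset\mathcal G_s$, iterating (15) also gives
$$\mathbb E[\mathcal E_{t_0}\mathbb 1_{\mathcal G_{t_0}}]\le c_1W_{T_1,t_0}^2+\sum_{s=T_1}^{t_0-1}W_{s,t_0}^2d_s.$$
We bound the right-hand side in three parts.

- The initial term and the terms in $\eta_s^2+s^{-3}$ total $\mathcal O(\epsilon_T^2)$, by (C2) and Lemma A.2(1).
- The terms in $\tilde\lambda_sg_s$ with $s\ge T$ total $\mathcal O(\epsilon_T^{2\gamma})$, by Lemma A.2(3).
- For $q<1$, split $[T_1,T)$ into dyadic blocks $[S,S')$ with $S'=\min(2S,T)$. By Lemma A.2 and $W^2\le W^{2\gamma}$, the terms in $\tilde\lambda_sg_s$ from one block total at most
$$C\epsilon_S^pW_{S',t_0}^2\le C\epsilon_S^p(S\epsilon_S^2\epsilon_T^2)^\gamma\le C\epsilon_T^{2\gamma}S^{\rho(2\gamma+\gamma^2-p)}.$$
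As $p\ge2\gamma+2\gamma^2$, these bounds form a convergent geometric series.

By (7), we conclude that
$$\mathbb E[\mathcal E_{t_0}\mathbb 1_{\mathcal G_{t_0}}]=\mathcal O(\epsilon_T^{2\gamma})=o(\Delta^2).\tag{16}$$

**Inside the window.** Let $c_2=c_0(Y^\star)^2/8$. For large $T$, the inequality $\mathcal E_s\le c_2\Delta^2$ implies $\mathcal E_s\le c_1$, $|Z_s|\le\Delta Y^\star/2$ and $x_s\le C\Delta^{2/q}$. On this event, for $t_0\le s<t_1$, (9) and (14) bound the drift of $\mathcal E_s$ by
$$d_s'=C\eta_s\big(K_T\epsilon_T\Delta^2+\Delta^{2+1/\gamma}\big)+C\eta_s^2+2s^{-3}.$$
By (7) and (8), $K_T\epsilon_TH=o(1)$ and $\Delta^{2+1/\gamma}H\le C\alpha\Delta^2$. By Lemma A.2(1)–(2), the last two terms sum to $\mathcal O(\epsilon_T^2)=o(\Delta^2)$ over the window. Hence $\sum_sd_s'\le(C\alpha+o(1))\Delta^2$.

Apply Ville's inequality to $\mathcal E_s\mathbb 1_{\mathcal G_{t_0}}$ on $[t_0,t_1]$. With (16), it gives
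$$\mathbb P\big(\mathcal E_{t_1}>c_2\Delta^2\big)\le\tfrac18+C\alpha+o(1).$$
For $\alpha$ small and $T$ large, this is at most $1/2$. Thus $|Z_{t_1}|\le\Delta Y^\star/2$ with probability at least $1/2$. ∎

### A.5 Final bounds

*Proof of Theorem 5.1.* Suppose that the relevant limit superior is $0$, and let $\epsilon_t=\sup_{s\ge t}R_s$. This sequence is positive and nonincreasing, and it satisfies the same little-$o$ bound as $R_t$. Lemma A.1 applies.

If $q\le0$, the definition of $f$ gives $f(-\beta)\ge c\beta^{-1/(1-q)}$ for $\beta\ge1$. Taking $\delta=1$ in (6) and using (C2),
$$c\,\epsilon_t^{-(1-q)}\le\beta_t\le\sqrt{tv_t}\le C\sqrt t\,\epsilon_t.$$
So $\epsilon_t\ge ct^{-1/(4-2q)}$, a contradiction.

If $q\in(0,1]$, then $K_t^2t\epsilon_t^{4+\gamma}\to0$. Lemma A.3 gives $\epsilon_T\ge c(T\epsilon_T^3)^{-q/2}$ for infinitely many $T$, which contradicts (7). ∎

*Proof of Corollary 5.3.* The claim is immediate unless $R_t\to0$. The schedule has $\kappa_t=t/(t+2)$, so $W_{s,t}=\frac{s(s+1)}{t(t+1)}$. Consequently,
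$$\eta_t\asymp t^{-3/4},\qquad\lambda_t\asymp t^{-1},\qquad\beta_t\asymp t^{1/4},\qquad v_t\asymp t^{-1/2}.$$
Thus (C0)–(C3) hold with $\epsilon_t=t^{-1/4}$. Lemma A.3 with $q=1$ then gives $R_t\ge ct^{-1/8}$ infinitely often. ∎

## B Proofs for the matching schedule

Constants now depend only on $q$ and $N$. In the proof of Lemma 6.1, they do not depend on $\Lambda$.

**Notations.** Let $\pi_t=\eta_t\tau_t$. We omit the time index when it is clear. As $\rho\in[1/5,1/4]$, schedule (2) satisfies
$$\pi\le\eta\le1,\qquad\frac{|\dot\tau|}\tau=\frac{\rho\,\pi\tau^\gamma}\Lambda\le\frac\pi{16}.\tag{17}$$

We use the following comparison, for $j\in[0,2]$. Let $y\ge0$ be continuous with $y(1)=0$, and suppose that $\dot y\le-\frac\pi2y+C\pi\tau^j/\Lambda$ wherever $y>0$. Then $y\le4C\tau^j/\Lambda$. Indeed, at a first contact we would have $\dot y/y\le-\pi/4$, while the logarithmic derivative of the bound is at least $-\pi/8$.

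### B.1 Proof of Lemma 6.1

By Brouwer's theorem, we can choose $\phi_1\in[-1/\tau_1,0]^N$ with $F(Q(\phi_1))+\tau_1\phi_1=0$. Since $F\in[0,1]^N$ and $\tau$ decreases, the solution satisfies $\|\phi\|_\infty\le1/\tau$ and exists for all $t\ge1$.

Let $z=F(u)+\tau\phi$. Define $r$ by subtracting from $z$, on each player's block, its mean with weights $u_i^{2-q}$. Differentiating $u=Q(\phi)$ and $z$ gives
$$\dot u_i=-\eta\,u_i^{2-q}r_i,\qquad\dot z=J\dot u-\pi z+\dot\tau\phi.$$
Set $m=\max_iu_i^{1-q}|r_i|$, so that $|\dot u_i|/u_i\le\eta m$. Initially $m=0$. We work on the maximal initial interval on which $m\le\tau/2$.

**Weighted bound.** Let $V=\sum_iu_i^{2-q}r_i^2$. As $u_i^{2-q}r_i$ sums to zero on each block,
$$\dot V=2\sum_iu_i^{2-q}r_i\dot z_i+(2-q)\sum_iu_i^{2-q}r_i^2\,\frac{\dot u_i}{u_i}.$$
The second term is at most $\pi V$. In the first, $J\dot u$ contributes a multiple of $\langle\dot u,J\dot u\rangle=0$, and $\phi$ may be replaced with $\nabla h(u)$. The function $x^{2-q}\psi'(x)^2$ is bounded on $(0,1]$, so Cauchy–Schwarz gives
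$$\dot V\le-\pi V+C|\dot\tau|\sqrt V.$$
By (17) and the comparison, $\sqrt V\le C\tau^{1+\gamma}/\Lambda$.

**Uniform bound.** We have $\|J\dot u\|_\infty\le\|\dot u\|_1\le\eta\sqrt{2V}\le C\pi\tau^\gamma/\Lambda$. By (17), the same bound holds for $\|\dot\tau\phi\|_\infty$. Applying the comparison to each $|z_i|$ gives
$$\|r\|_\infty\le2\|z\|_\infty\le C\tau^\gamma/\Lambda.$$

**Interpolation.** Since $(1-q/2)(1-\gamma)=1-q$,
$$u_i^{1-q}|r_i|=\big(u_i^{1-q/2}|r_i|\big)^{1-\gamma}|r_i|^\gamma\le\frac C\Lambda\,\tau^{(1+\gamma)(1-\gamma)+\gamma^2}=\frac{C\tau}\Lambda.$$
For $\Lambda$ large, this gives $m\le\tau/4$. By continuity, the interval is all of $[1,\infty)$, and $|\dot u_i|\le\pi u_i/4$ throughout.

**Gap.** On each block, $F_i(u)=\bar F+r_i+\tau|\psi'(u_i)|$ for some $\bar F$ independent of $i$. Moreover, $|r_i|\le\tau u_i^{q-1}\le\tau(1+|\psi'(u_i)|)$. Hence
$$-\tau\le F_i(u)-\bar F\le\tau\big(1+2|\psi'(u_i)|\big).$$
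The gap is the sum over both blocks of $\sum_iu_iF_i(u)-\min_iF_i(u)$. As $x|\psi'(x)|\le1$ on $(0,1]$, it is at most $(2N+4)\tau$. ∎

### B.2 Proof of Theorem 6.2

Fix $\Lambda$ as in Lemma 6.1. Write the algorithm in two steps:
$$\tilde\theta_1=0,\qquad\theta_t=(1-\pi_t)\tilde\theta_t,\qquad\tilde\theta_{t+1}=\theta_t-\eta_t\hat F_t.$$
We track
$$G_t=h(u_t)+h^\star(\tilde\theta_t)-\langle u_t,\tilde\theta_t\rangle=D(u_t,Q(\tilde\theta_t)).$$
Fix a round $t$. Unindexed quantities are taken at time $t$, and a superscript $+$ denotes time $t+1$.

**Regularization step.** We have $h^\star(\theta)=(1-\pi)\langle\tilde\theta,w\rangle-h(w)\le(1-\pi)h^\star(\tilde\theta)-\pi h(w)$. Thus $D(u,w)\le(1-\pi)G_t+\pi(h(u)-h(w))$, which we rewrite as
$$D(u,w)+\pi D(w,u)+\pi\langle\phi,w-u\rangle\le(1-\pi)G_t.\tag{18}$$
Since $\pi\|\phi\|_\infty\le\eta$, this implies
$$D(u,w)\le G_t+4\eta.\tag{19}$$

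**Motion of the reference.** By Lemma 6.1, $u_i^+=(1+g_i)u_i$ with $|g_i|\le e^{\pi/4}-1\le\pi/2$. In particular, $D(u^+,u)\le C\pi^2$. The three-point identity gives
$$D(u^+,w)=D(u,w)+D(u^+,u)+\sum_ig_iu_i\big(\psi'(u_i)-\psi'(w_i)\big).$$
Let $d$ be the Bregman divergence of $\psi$. For all $x,y>0$,
$$x\big(\psi'(x)-\psi'(y)\big)+x^{q-1}(y-x)=d(x,y)+(1-q)\,d(y,x).$$
Indeed, both sides vanish at $y=x$ and have derivative $x^{q-1}-xy^{q-2}$ in $y$. The last sum is therefore at most
$$\tfrac\pi2\big(D(u,w)+D(w,u)\big)-\sum_ig_iu_i^{q-1}(w_i-u_i).$$

By Taylor's formula, $g_iu_i^{q-1}=\psi'(u_i^+)-\psi'(u_i)+\mathcal O(\pi^2u_i^{q-1})$. Comparing $u_i$ with the largest coordinate of its block gives $|\psi'(u_i)|\le C+2\|\phi\|_\infty$. So $u_i^{q-1}\le C/\tau$, and the Taylor error is $\mathcal O(\eta^2)$.

In a scalar product with $w-u$, we may replace $\nabla h(u^+)-\nabla h(u)$ with $\phi^+-\phi$. The previous proof gives $\|z\|_\infty\le C$ and $\|\dot z\|_\infty\le C\pi$, and (17) gives $|\dot\eta|\le\eta\pi$. Hence $\ddot\phi=-\dot\eta z-\eta\dot z=\mathcal O(\eta^2)$ on $[t,t+1]$, and
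$$\phi^+-\phi=-\eta F(u)-\pi\phi+\mathcal O(\eta^2).$$
Altogether,
$$D(u^+,w)\le D(u,w)+\tfrac\pi2\big(D(u,w)+D(w,u)\big)+\langle\eta F(u)+\pi\phi,\,w-u\rangle+C\eta^2.\tag{20}$$

**Gradient step.** By (3),
$$\mathbb E_tG_{t+1}\le D(u^+,w)-\eta\langle F(w),w-u^+\rangle+N\eta^2/2.$$
We have $\|u^+-u\|_1\le\pi$, and skew-symmetry gives $\langle F(w),w-u\rangle=\langle F(u),w-u\rangle$. Therefore
$$\mathbb E_tG_{t+1}\le D(u^+,w)-\eta\langle F(u),w-u\rangle+C\eta^2.\tag{21}$$

**Recursion.** Insert (20) into (21). The terms in $F(u)$ cancel. Applying (18), then (19), and using $\eta^2=\Lambda\pi\tau^2$, we get
$$\mathbb E_tG_{t+1}\le(1-\pi)G_t+\tfrac\pi2D(u,w)+C\eta^2\le\big(1-\tfrac\pi2\big)G_t+C\pi\tau^2.$$
By (17), $\tau_{t+1}^2\ge(1-\pi_t/4)\tau_t^2$. The initial value $G_1$ is bounded uniformly over games, because $\|\phi_1\|_\infty\le1/\tau_1$. Induction gives $\mathbb EG_t\le C\tau_t^2$, and (19) then gives $\mathbb ED(u_t,w_t)\le C\tau_t^2$.

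**Final bound.** As $\psi''\ge1$ on $(0,1]$, we have $\|w_t-u_t\|_1^2\le2N\,D(u_t,w_t)$. The Lipschitz property of the gap and Lemma 6.1 yield
$$\|EG(w_t)\|_2\le EG(u_t)+\sqrt{2N\,\mathbb ED(u_t,w_t)}\le C\tau_t\le Ct^{-\rho}.\qquad∎$$
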